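# Optimal Estimation for the Functional Cox Model When Death Truncates the Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional Cox model the hazard depends on a subject's whole covariate curve. If the curve is recorded during follow-up, death cuts it short, and the missing part is not missing at random. We study this problem without a parametric model for the curve or the baseline hazard. Under independent censoring and a bounded risk score, the model is identified if deaths occur after the recording window or arbitrarily close to its end. For bounded covariates, a coefficient function in a Sobolev ball and a covariance of Sobolev type, we determine the minimax rates for the coefficient function and the scalar coefficients. The rates are explicit for every baseline hazard with bounded integral.

Suppose in particular that follow-up ends with the window and that the baseline hazard is bounded away from zero and infinity. Then no subject who dies has a complete curve. The optimal rate for the coefficient function nevertheless changes only from the complete-curve rate $n^{-r/(2r+1)}$ to $(\log n/n)^{r/(2r+1)}$. The scalar coefficients lose the root-$n$ rate: their minimax rate becomes $n^{-r/(2r+1)}$. We also give asymptotically valid confidence intervals for them in this case.

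## 1. Introduction

The proportional hazards model of Cox (1972) was extended to covariate curves by Chen, Chen, Müller and Wang (2011). For a subject with covariates $W=(Z,X)$, where $Z\in\mathbb R^p$ and $X$ is a curve on $[0,1]$, the functional Cox model gives the failure time $T^u$ the hazard
$$
h(t\mid W)=h_0(t)\,e^{\eta_{\alpha_0}(W)},\qquad \eta_\alpha(W)=\theta'Z+\int_0^1X(s)\beta(s)\,ds,\quad \alpha=(\theta,\beta). \tag{1.1}
$$
Qu, Wang and Wang (2016) developed its optimality theory. They obtained the minimax rate $n^{-r/(2r+1)}$ for $\beta_0$ and the rate $n^{-1/2}$ for $\theta_0$. The exponent $r$ combines the smoothness of $\beta_0$ with that of $X$.

Their theory needs every curve in full, and their application shows what this involves. The curve is the egg production of a fly up to day 30, so flies that died earlier were removed. This is valid, but it uses only the deaths that follow the recording window. In a cohort whose marker is recorded until the study closes, it leaves no deaths at all.

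We consider the data without this removal. Follow-up ends at a time $\tau\ge1$, and $T^c$ is a censoring time. We observe $n$ independent copies of the record
$$
\big(T,\ \Delta,\ Z,\ \{X(s):s\le T\wedge 1\}\big),\qquad T=\min(T^u,T^c,\tau),\quad \Delta=I\{T^u\le T^c\wedge\tau\}. \tag{1.2}
$$
We call failures deaths. The curve after death is latent, as it is in joint models for longitudinal and survival data. If failure means dropout, the rest of the curve is simply unobserved. In either case the missing part enters the hazard, and the partial likelihood cannot be evaluated.

We measure the error in $\beta$ by the prediction norm
$$
\|f\|_X^2=\operatorname{Var}\int_0^1X(s)f(s)\,ds ,
$$
and also by the $L_2$-norm. The prediction norm is equivalent to the weighted norm of Qu, Wang and Wang under their assumptions.

Other work on the functional Cox model also treats the curve as a baseline covariate (Gellar et al., 2015; Kong et al., 2018; Hao et al., 2021; Lou et al., 2026). Joint models allow informative truncation, but describe the curve by finitely many random effects (Wu and Carroll, 1988; Tsiatis and Davidian, 2001; Zeng and Cai, 2005). Methods for partially observed curves usually take the observed domain to be independent of the curve (Kraus, 2015; Kneip and Liebl, 2020). Liebl and Rameseder (2019) allow a special form of dependence when estimating means and covariances.

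The work closest to our method concerns nonignorable missing data. Scharfstein, Rotnitzky and Robins (1999) reweight complete cases under a proportional hazards model for dropout. They fix the dependence on unobserved data as a sensitivity parameter. Our identity (3.1) is an inverse probability identity of their type. The use of observed variables as instruments for the selection mechanism appears in d'Haultfœuille (2010), Kott and Chang (2010), and Wang, Shao and Kim (2014). To our knowledge, no minimax theory exists for the data (1.2).

In this paper we show that both optimal rates are governed by one function,
$$
N(t)=1+n\Lambda(t),\qquad \Lambda(t)=\int_t^\tau h_0(s)\,ds .
$$
Up to constants, $N(t)$ is one plus the expected number of deaths after time $t$. Under the assumptions of Section 2, the minimax rates for $\beta_0$ and $\theta_0$ are $\rho_n$ and $\sigma_n$, where
$$
\rho_n^2=\inf_{k\ge1}\Big\{k^{-2r}+\sum_{j=1}^k\frac1{N(1-j/k)}\Big\},\qquad
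\sigma_n^2=\inf_{k\ge1}\Big\{k^{-2r}+\frac1{N(1-1/k)}\Big\}. \tag{1.3}
$$
If a fixed fraction of subjects die after the window, these are the rates of Qu, Wang and Wang. If $\tau=1$ and $h_0$ is bounded away from zero and infinity, they are $(\log n/n)^{r/(2r+1)}$ and $n^{-r/(2r+1)}$.

Attaining these rates raises two difficulties. Each part of the curve must be matched with its own set of deaths, and the resulting equations are not the score equations of a concave likelihood. Also, the last part of the curve may be seen in no subject who dies. A stability inequality (Lemma 4) deals with both, without estimating the conditional distribution of a curve's future given its past.

Section 2 states the results, and Section 3 constructs the estimators. Section 4 evaluates the rates in examples. The theorems are proved in Section 5 and the supporting lemmas in the Appendix.

## 2. Main Results

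Let $\|\cdot\|_{(s)}$ be the norm of the Sobolev space $\mathcal W_{2,s}$ on $[0,1]$, and let
$$
\|f\|_{(-a)}=\sup\Big\{\int f\varphi:\|\varphi\|_{(a)}\le1\Big\}.
$$
Fix $p\ge1$ and real numbers $m\ge1$, $a>1/2$ and $B\ge1$. Put $r=m+a$, $\eta_0=\eta_{\alpha_0}$ and $H_0(t)=\int_0^th_0$. We use the following assumptions.

**(A1)** $T^c$ is independent of $(T^u,W)$. Its survival function $G$ is continuous, and $G(\tau)\ge1/B$.

**(A2)** $H_0(\tau)\le B$.

**(A3)** $|Z|\le B$ and $\|X\|_2\le B$ almost surely.

**(A4)** $\alpha_0\in\Theta=\{(\theta,\beta):|\theta|\le B,\ \|\beta\|_{(m)}\le B\}$.

**(A5)** For all $\alpha\in\mathbb R^p\times L_2$,
$$
B^{-1}\big(|\theta|^2+\|\beta\|_{(-a)}^2\big)\le\operatorname{Var}\eta_\alpha(W)\le B\big(|\theta|^2+\|\beta\|_{(-a)}^2\big).
$$

The functions $G$ and $h_0$ and the distribution of $W$ are unknown. No smoothness or lower bound is imposed on $h_0$. Condition (A1) is stronger than the conditional independence assumed by Qu, Wang and Wang.

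Condition (A5) involves only second moments. It says that the covariance of $X$ has $\mathcal W_{2,a}$ as its reproducing kernel Hilbert space, and that $Z$ is not collinear with $X$. Matérn covariances are examples, with $a=1$ for the Ornstein–Uhlenbeck covariance. If $K$ is the kernel of $\mathcal W_{2,m}$ and $C_X$ is the covariance of $X$, then the eigenvalues of $K^{1/2}C_XK^{1/2}$ are of order $k^{-2r}$. Thus $r$ has the same meaning as in Cai and Yuan (2012) and Qu, Wang and Wang (2016).

Our first result needs neither linearity nor a condition on the covariance.

**Theorem 2.1 (identification).** *Assume (A1) and (A2), and let the exponent in (1.1) be any bounded measurable function $\eta_0(W)$. Suppose that $\Lambda(t)>0$ for every $t<1$. Then the distribution of the record (1.2) determines the distribution of $W$. It also determines the cumulative hazard $H_0(t)e^{\eta_0(W)}$, $t\le\tau$, for almost every $W$.*

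The estimators $\hat\beta$, $\hat P$ and $\check\theta$ below are defined in Section 3. They use $m$, $a$ and $B$, but no other knowledge of the model. All limits and $O_p$ statements are uniform over the models satisfying (A1)–(A5). In particular, $\tau$ and $h_0$ may change with $n$.

**Theorem 2.2 (convergence rate).** *Assume (A1)–(A5).*

*(i) $\|\hat\beta-\beta_0\|_X=O_p(\rho_n)$ and $\|\hat\beta-\beta_0\|_2=O_p(\rho_n^{m/r})$.*

*(ii) For each measurable $f$ with $|f|\le1$, we have $\hat Pf-\mathbb Ef(W)=O_p(\rho_n)$.*

Part (ii) recovers the distribution of the complete curves, corrected for selective mortality. The next theorem concerns the scalar coefficients.

**Theorem 2.3 (scalar coefficients).** *Assume (A1)–(A5).*

*(i) $|\check\theta-\theta_0|=O_p(\sigma_n)$.*

*(ii) Suppose also that $\tau=1$ and $1/B\le h_0\le B$. Compute $\check\theta$ with a deterministic number of bins $\ell$ such that $\ell/n^{1/(2r+1)}\to\infty$ and $\ell\le n^{1/(2r+1)}\log n$. Then, for each unit vector $x\in\mathbb R^p$,*
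$$
x'(\check\theta-\theta_0)/\hat s_x\ \xrightarrow{d}\ \mathcal N(0,1).
$$
*The standard error $\hat s_x$, defined in (3.7), is of exact order $(\ell/n)^{1/2}$ in probability.*

The rates for $\beta_0$ and $\theta_0$ cannot be improved, even if $h_0$ and $G$ are known.

**Theorem 2.4 (lower bounds).** *There is $B_0=B_0(p,m,a)$ such that, for each $B\ge B_0$, the following holds with some $c=c(p,m,a,B)>0$. Fix any $n$ and any $\tau$, $h_0$ and $G$ satisfying (A1) and (A2). Then*
$$
\inf_{\tilde\beta}\sup\mathbb P\{\|\tilde\beta-\beta_0\|_X\ge c\rho_n\}\ge\tfrac18,\qquad
\inf_{\tilde\beta}\sup\mathbb P\{\|\tilde\beta-\beta_0\|_2\ge c\rho_n^{m/r}\}\ge\tfrac18,
$$
$$
\inf_{\tilde\theta}\sup\mathbb P\{|\tilde\theta-\theta_0|\ge c\sigma_n\}\ge\tfrac18 .
$$
*The infima are over all estimators. The suprema are over $\alpha_0$ and distributions of $W$ satisfying (A3)–(A5). If $\Lambda(t)=0$ for some $t<1$, then two such models with different $\beta_0$ give the same distribution of records.*

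The bound for $\theta_0$ comes from distributions in which $Z$ is correlated with the final stretch of the curve. It does not exclude faster rates at particular distributions.

The survivors have complete curves, and their distribution is distorted by selection. The loss in Theorem 2.4 arises because this distortion cannot be separated from the unknown distribution of $W$. Knowing the mean of $W$ already removes the loss.

**Theorem 2.5 (known mean).** *Assume (A1)–(A5) and $H_0(\tau)\ge1/B$. If $\mathbb EZ$ and $\mathbb EX$ are known, then $\beta_0$ can be estimated at rate $n^{-r/(2r+1)}$ in $\|\cdot\|_X$, and $\theta_0$ at rate $n^{-1/2}$.*

## 3. Computation of the Estimator

### 3.1 Calibration equations

Write $\nu f=\int f\,d\nu$. Call a subject a *completer* if $T=\tau$ and $\Delta=0$. Let $Q$ be the distribution of $W$ given $T^u>\tau$. By (A1), it is also the distribution of $W$ among completers, whose curves are fully observed.

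Let $S$ be the marginal survival function of $T^u$, and put $q(s)=S(s)/S(\tau)-1$. If $\Lambda(s)>0$, let $M_s$ be the distribution of $W$ given $s<T^u\le\tau$. The model gives
$$
\mathbb P(s<T^u\le\tau\mid W)=\mathbb P(T^u>\tau\mid W)\big[\exp\{\Lambda(s)e^{\eta_0}\}-1\big],
$$
so $M_s$ has $Q$-density $[\exp\{\Lambda(s)e^{\eta_0}\}-1]/q(s)$.

To remove the unknown $\Lambda(s)$, define
$$
F_q(y)=\frac{\exp(qe^y)-1}{q}\quad(q>0),\qquad F_0(y)=e^y .
$$
For a probability measure $\nu$ and a bounded function $\eta$, let
$$
\mu(\nu,q,\eta)=F_q(\eta+\gamma),
$$
where $\gamma$ is the unique constant that makes this a probability density with respect to $\nu$. Then
$$
M_su=Q\big[u\,\mu(Q,q(s),\eta_0)\big]. \tag{3.1}
$$
If $u$ depends only on $Z$ and the curve up to time $s$, the left side can be estimated from the deaths after $s$. The right side can be estimated from the completers.

Split the sample into two halves. From the first half compute the Kaplan–Meier estimators $\tilde S$ and $\tilde G$, and put
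$$
\tilde q(s)=\frac{\tilde S(s)}{\tilde S(\tau)}-1,\qquad \tilde\omega(t)=\frac1{\tilde G(t)\vee B^{-1}},\qquad t_0=\inf\{s\ge0:\tilde q(s)\le q_*\}.
$$
Here $q_*\in(0,1)$ is the constant of Lemma 4, which depends only on $B$.

Divide $[0,1]$ into bins $I_j=[(j-1)/k,\,j/k]$, and let $d_0=\lceil\max(m,a)\rceil$. Form the following blocks of functions of $W$.

- Block $0$ consists of $1,Z_1,\dots,Z_p$.
- For $1\le j\le k-1$, block $j$ consists of $\int_{I_j}X(t)t^i\,dt$, $0\le i<d_0$.

The last bin has no block. Let $\mathcal U_k$ be the span of these functions. Apply Gram–Schmidt to them, in this order, under the empirical distribution of the first-half completers. This gives a basis $\zeta=(\zeta_1,\dots,\zeta_d)'$ of $\mathcal U_k$.

If $\zeta_i$ comes from block $j$, it is observed in every subject followed beyond $j/k$. Give it the *landmark* $s_i=t_0\vee(j/k)$.

From the second half compute the empirical distribution $\hat Q$ of the completers. Let $\hat M_s$ be the average over the observed deaths after $s$ in that half, with weights proportional to $\tilde\omega(T)$. Empty averages are zero. Define
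$$
\Psi_i(\alpha)=\hat M_{s_i}\zeta_i-\hat Q\big[\zeta_i\,\mu(\hat Q,\tilde q(s_i),\eta_\alpha)\big],\qquad i\le d, \tag{3.2}
$$
and
$$
\hat\alpha=(\hat\theta,\hat\beta)\in\arg\min_{\alpha\in\Theta}|\Psi(\alpha)|. \tag{3.3}
$$
A minimizer exists, since $\Theta$ is compact in $\mathbb R^p\times L_2$ and $\Psi$ is continuous. The distribution of $W$ is estimated by
$$
\hat Pf=\frac{\hat Qf+\tilde q(0)\,\hat Q[f\mu(\hat Q,\tilde q(0),\eta_{\hat\alpha})]}{1+\tilde q(0)} . \tag{3.4}
$$
If any step in this section is undefined, set the estimator to zero. The proofs show that this event has probability tending to zero.

### 3.2 Choosing the number of bins

Let $\tilde N(t)$ be one plus the number of observed deaths after $t$ in the first half. Put $\tilde V(i)=\sum_{j=1}^i1/\tilde N(1-j/i)$, and choose
$$
k=\max\{i:i^{2r}\tilde V(i)\le1\},\qquad \ell=\max\{i:i^{2r}\le\tilde N(1-1/i)\}. \tag{3.5}
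$$
Both sets contain $1$. We use $k$ bins in (3.3) and $\ell$ bins in the next step.

### 3.3 Correcting the estimator of $\theta$

Repeat (3.2) with $\ell$ bins, and give every basis function the same landmark $s=t_0\vee(1-1/\ell)$. Call the result $\Psi^*$, and let $J$ be the derivative of $-\Psi^*$ at $\hat\alpha$. Take one ridge step:
$$
(\check\theta,\check\beta)=\hat\alpha+\arg\min_{\alpha\in\mathbb R^p\times\mathcal W_{2,m}}\Big\{|\Psi^*(\hat\alpha)-J\alpha|^2+\ell^{-2r}\|\beta\|_{(m)}^2\Big\}. \tag{3.6}
$$
The step is linear in $\Psi^*(\hat\alpha)$, so $\check\theta=\hat\theta+\hat\Gamma\Psi^*(\hat\alpha)$ for a matrix $\hat\Gamma$.

Put $\hat u=x'\hat\Gamma\zeta$, where $\zeta$ is now the basis of $\mathcal U_\ell$. If $\pi_i$ are the weights of the deaths in $\hat M_s$, the standard error is given by
$$
\hat s_x^2=\sum_i\pi_i^2\{\hat u(W_i)-\hat M_s\hat u\}^2 . \tag{3.7}
$$

## 4. Examples

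The table evaluates (1.3) up to constant factors.

| Pattern of deaths | $\rho_n$ | $\sigma_n$ |
|---|---|---|
| $\Lambda(1)\asymp1$ | $n^{-r/(2r+1)}$ | $n^{-1/2}$ |
| $\tau=1+\varepsilon$, $h_0\asymp1$, $n^{-1/(2r+1)}\le\varepsilon\le\frac12$ | $\{\log(1/\varepsilon)/n\}^{r/(2r+1)}$ | $(n\varepsilon)^{-1/2}$ |
| $\tau=1$, $\Lambda(t)\asymp(1-t)^\kappa$, $0<\kappa<1$ | $n^{-r/(2r+1)}$ | $n^{-r/(2r+\kappa)}$ |
| $\tau=1$, $h_0\asymp1$ | $(\log n/n)^{r/(2r+1)}$ | $n^{-r/(2r+1)}$ |
| $\tau=1$, $\Lambda(t)\asymp(1-t)^\kappa$, $\kappa>1$ | $n^{-r/(2r+\kappa)}$ | $n^{-r/(2r+\kappa)}$ |

In the last three rows, with $\kappa=1$ when $h_0\asymp1$, only $k^\kappa\le n$ is relevant. The sum in (1.3) is then of order $n^{-1}\sum_{j\le k}(k/j)^\kappa$. This is of order $k/n$, $k\log(ek)/n$ or $k^\kappa/n$ according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. In the second row the sum is of order $n^{-1}\sum_{j\le k}(\varepsilon+j/k)^{-1}$.

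The second row shows the cost of removing incomplete curves. That analysis keeps about $n\varepsilon$ deaths, whereas the effective sample size for $\beta_0$ is $n/\log(1/\varepsilon)$.

## 5. Proofs of Theorems

Positive constants $c$ and $C$ depend only on $(p,m,a,B)$. We write $\|\cdot\|_\nu$, $\operatorname{sd}_\nu$ and $\operatorname{dist}_\nu$ for the norm, standard deviation and distance in $L_2(\nu)$. The $\sigma$-field generated by the first half of the sample is $\mathcal A$.

On $\Theta$ we have $|\eta_\alpha|\le b=2B^2$. Together with (A1) and (A2), this has the following consequences.

- A subject is a completer with probability at least $c$.
- We have $q(s)\asymp\mathbb P(\Delta=1,T>s)\asymp\Lambda(s)$. Also $q(0)\le\bar q-1$, where $\bar q=\exp(Be^b)$.
- The distribution of $W$ has a $Q$-density between $c$ and $C$. So does its distribution given an observed death after $s$.
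- Hence (A5) holds under $Q$, with other constants.

We use a sufficiently regular orthonormal wavelet basis $\{\psi_{\lambda j}\}$ of $L_2[0,1]$ (Cohen, Daubechies and Vial, 1993). The scaling functions form its coarsest level, and level $\lambda$ has $O(2^\lambda)$ elements. For $s\in\{-a,a,m\}$,
$$
\|f\|_{(s)}^2\asymp\sum_{\lambda,j}2^{2\lambda s}f_{\lambda j}^2,\qquad \Big\|\sum_jf_{\lambda j}\psi_{\lambda j}\Big\|_\infty\le C2^{\lambda/2}\max_j|f_{\lambda j}|. \tag{5.1}
$$
For each $k$ there is a level with $2^\lambda\asymp k$ at which each of the $k$ bins contains the support of a wavelet.

Define
$$
\|\alpha\|_k^2=|\theta|^2+\|\beta\|_{(-a)}^2+k^{-2r}\|\beta\|_{(m)}^2 .
$$
Splitting the levels at $2^\lambda=k$ gives
$$
\|\eta_\alpha\|_\infty\le B(|\theta|+\|\beta\|_2)\le Ck^a\|\alpha\|_k. \tag{5.2}
$$

### 5.1 Proof of Theorem 2.1

Under independent censoring, the distribution of $(T,\Delta)$ determines $S$ and $G$ on $[0,\tau]$, and hence $q$. The completers determine $Q$.

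Let $\mathcal F_s$ be generated by $Z$ and $XI_{[0,s\wedge1]}$. Suppose $q(s)>0$. For bounded $\mathcal F_s$-measurable $u$,
$$
M_su=\frac{\mathbb E[\Delta I\{T>s\}\,u/G(T)]}{S(s)-S(\tau)},
$$
and the right side is determined by the records. By (3.1), so is $\mathbb E_Q[\mu(Q,q(s),\eta_0)\mid\mathcal F_s]$.

Let $s^*=\inf\{s:q(s)=0\}$. By assumption $s^*\ge1$. As $s\uparrow s^*$ we have $q(s)\to0$, so Lemma 1 gives
$$
\mu(Q,q(s),\eta_0)\to e^{\eta_0}/Qe^{\eta_0}\quad\text{uniformly}.
$$
The fields $\mathcal F_s$, $s<s^*$, generate $\sigma(W)$. By martingale convergence, the conditional expectations above converge in $L_1(Q)$ to $e^{\eta_0}/Qe^{\eta_0}$. Thus $\eta_0$ is determined up to an additive constant.

The right side of $1+q(s)=Q\exp\{\Lambda(s)e^{\eta_0}\}$ is strictly increasing in $\Lambda(s)$. This equation therefore determines $\Lambda(s)e^{\eta_0}$ for every $s$. Finally, $H_0(t)=\Lambda(0)-\Lambda(t)$, and the distribution of $W$ has $Q$-density $\exp\{\Lambda(0)e^{\eta_0}\}/\{1+q(0)\}$. ∎

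### 5.2 Proof of Theorem 2.2

By Lemma 3, $Q\zeta_i^2\le4$ for all $i$ with probability tending to one. Each block has a bounded number of elements. Lemma 5 and (3.5) therefore give
$$
\mathbb E\big[|\Psi(\alpha_0)|^2\mid\mathcal A\big]=O_p(1)\sum_{j=0}^{k-1}\frac1{\tilde N(j/k)}=O_p(1)\,\tilde V(k)=O_p(k^{-2r}).
$$

Put $\delta=\hat\alpha-\alpha_0$. Then $\Psi(\alpha_0)-\Psi(\hat\alpha)=\bar J\delta$, where $\bar J$ is the average derivative of $-\Psi$ along the segment from $\alpha_0$ to $\hat\alpha$. By (3.3), $|\bar J\delta|\le2|\Psi(\alpha_0)|$. All the $\tilde q(s_i)$ lie in $[0,q_*]$, so Lemma 4 applies. With probability tending to one,
$$
\|\delta\|_k\le C\big(|\bar J\delta|+2Bk^{-r}\big)=O_p(k^{-r}). \tag{5.3}
$$
By (5.2),
$$
\|\eta_\delta\|_\infty+\|\hat\beta-\beta_0\|_2=O_p(k^{-m}). \tag{5.4}
$$
Lemma 6 gives $k^{-r}=O_p(\rho_n)$. Together with (A5), this proves (i).

For (ii), formula (3.4) equals $\mathbb Ef(W)$ when evaluated at $(Q,q(0),\eta_0)$. By Lemmas 1 and 3, replacing $\eta_{\hat\alpha}$ by $\eta_0$ in (3.4) changes it by at most $C\operatorname{sd}_{\hat Q}(\eta_\delta)=O_p(\rho_n)$. By Lemma 1 and (6.3), replacing $(\hat Q,\tilde q(0))$ by $(Q,q(0))$ then changes it by $O_p(n^{-1/2})$. Since $\rho_n\ge cn^{-1/2}$, the result follows. ∎

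### 5.3 Proof of Theorem 2.3

In both parts $k\le\ell\le(n+1)^{1/(2r)}$ for large $n$, by Lemma 6 and the choice of $\ell$. Write $\tilde N_\ell=\tilde N(1-1/\ell)$ and $\epsilon_\ell=(\ell^{2a+1}/n)^{1/2}$. We first derive a common expansion.

Equip $\mathbb R^p\times\mathcal W_{2,m}$ with $\|\cdot\|_\ell$, and define
$$
A\alpha=(J\alpha,\ \ell^{-r}\beta)\in\mathbb R^d\times\mathcal W_{2,m}.
$$
By Lemma 4, $A$ is bounded above and below with probability tending to one. Its left inverse $A^+=(A^*A)^{-1}A^*$ is then bounded, and the step in (3.6) is $A^+(\Psi^*(\hat\alpha),0)$. Since $A^+A\delta=\delta$,
$$
(\check\theta,\check\beta)-\alpha_0=A^+\big(\Psi^*(\hat\alpha)+J\delta,\ \ell^{-r}(\hat\beta-\beta_0)\big).
$$
All coordinates of $\Psi^*$ have the same landmark. Lemma 1(ii), inequality (6.2), (5.3) and (5.4) give
$$
|\Psi^*(\hat\alpha)+J\delta-\Psi^*(\alpha_0)|\le C\|\eta_\delta\|_\infty\operatorname{sd}_{\hat Q}(\eta_\delta)=O_p(k^{-m-r}).
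$$
Therefore
$$
\check\theta-\theta_0=\hat\Gamma\Psi^*(\alpha_0)+O_p(\ell^{-r}+k^{-m-r}).
$$

Define $J_0$, $A_0$ and $\Gamma_0$ as $J$, $A$ and $\hat\Gamma$, with $(Q,\alpha_0)$ in place of $(\hat Q,\hat\alpha)$. They are $\mathcal A$-measurable, and Lemma 4 also applies to $A_0$. For $u=v'\zeta$ and $g=\eta_\alpha-Q\eta_\alpha$, Lemma 1 gives
$$
v'J\alpha=\hat Q(\hat wug)-\hat Q(\hat wu)\,\hat Q(\hat wg)/\hat Q\hat w,\qquad \hat w=w(\hat Q,\tilde q(s),\eta_{\hat\alpha}).
$$
The same formula holds for $J_0$, with $Q$ and $w_0=w(Q,\tilde q(s),\eta_0)$.

By Lemma 1(i), $\|\hat w-w_0\|_\infty=O_p(k^{-m}+n^{-1/2})$. First replace $\hat w$ by $w_0$, and then replace $\hat Q$ by $Q$ using Lemma 3. This gives
$$
\|\hat\Gamma-\Gamma_0\|\le C\|J-J_0\|=O_p(k^{-m}+\epsilon_\ell).
$$
Lemma 5 gives $|\Psi^*(\alpha_0)|^2=O_p(\ell/\tilde N_\ell)$. Hence
$$
\check\theta-\theta_0=\Gamma_0\Psi^*(\alpha_0)+O_p\Big\{\ell^{-r}+k^{-m-r}+\ell^{1/2}(k^{-m}+\epsilon_\ell)\,\tilde N_\ell^{-1/2}\Big\}. \tag{5.5}
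$$
For a unit vector $x$, put $u=x'\Gamma_0\zeta$. This function is determined by the first half, and $Qu^2\le C$. In the notation of Lemma 5, $x'\Gamma_0\Psi^*(\alpha_0)=R_s(u)$.

*Part (i).* By (3.5), $\tilde N_\ell^{-1/2}\le\ell^{-r}$. Lemma 5 thus gives $R_s(u)=O_p(\ell^{-r})$. By Lemma 6, $k\ge c\,\ell^{2r/(2r+1)}$. Since $m\ge1$,
$$
k^{-m-r}\le C\ell^{-r},\qquad \ell^{1/2}k^{-m}\le C,\qquad \ell\epsilon_\ell^2=\ell^{2a+2}/n\le\ell^{2r}/n\le2 .
$$
So (5.5) is $O_p(\ell^{-r})$, which is $O_p(\sigma_n)$ by Lemma 6.

*Part (ii).* Now $s=1-1/\ell$ with probability tending to one, by (6.3). Also $\tilde N_\ell$ is of order $n/\ell$ in probability, and $k^{-1}=O_p\{(\log n/n)^{1/(2r+1)}\}$. The conditions on $\ell$ imply
$$
\ell^{-r}+k^{-m-r}=o_p\{(\ell/n)^{1/2}\},\qquad \ell^{1/2}(k^{-m}+\epsilon_\ell)=o_p(1).
$$
By (5.5) and the last statement of Lemma 5,
$$
x'(\check\theta-\theta_0)=\frac{\sum_iY_i}{\sum_i\tilde\omega(T_i)}+o_p\{(\ell/n)^{1/2}\},\qquad Y_i=\tilde\omega(T_i)\{u(W_i)-\tilde M_su\}.
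$$
The sums run over the $n_s$ second-half deaths after $s$, and $n_s$ is of order $n/\ell$ in probability.

Given $\mathcal A$ and $n_s$, the $Y_i$ are independent, identically distributed and centered. Applying $A_0^+A_0=I$ to $(x,0)$ gives
$$
1=x'\Gamma_0J_0(x,0)\le C\operatorname{sd}_Q(u).
$$
Hence $c\le\operatorname{Var}Y_i\le C$. By (6.1), $|Y_i|\le C\ell^a$, and $\ell^{2a}=o(n/\ell)$. Lindeberg's theorem and Chebyshev's inequality now show that
$$
\frac{\sum_iY_i}{(n_s\operatorname{Var}Y_1)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\sum_iY_i^2}{n_s\operatorname{Var}Y_1}\xrightarrow{p}1 .
$$
Finally,
$$
\hat M_s(\hat u-u)^2\le\|\hat\Gamma-\Gamma_0\|^2\,\hat M_s|\zeta|^2=o_p(1/\ell)\,O_p(\ell)=o_p(1),
$$
and $(\hat M_s-\tilde M_s)u=o_p(1)$. Thus $\hat s_x^2=\{1+o_p(1)\}\sum_iY_i^2/\{\sum_i\tilde\omega(T_i)\}^2$, which proves both assertions. ∎

### 5.4 Proof of Theorem 2.4

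A censored record is a function of the record without random censoring and of the independent variable $T^c$. It therefore suffices to treat $T^c=\infty$. We keep the distribution of the survivors fixed and let the distribution of $W$ change with the hypothesis.

*The coefficient function.* Under $Q$, let the coordinates of $Z$ and the variables $\xi_{\lambda j}$ be independent symmetric signs, and let
$$
X=\sum_{\lambda,j}2^{-\lambda a}\xi_{\lambda j}\psi_{\lambda j}.
$$
Since $a>1/2$, the norm $\|X\|_2$ is bounded. By (5.1), $Q$ satisfies (A5) with a constant depending only on $(p,m,a)$.

Put $V(i)=\sum_{j\le i}1/N(1-j/i)$. In this proof, let $k$ be the least integer with $V(k)\ge k^{-2r}$. Evaluating (1.3) at $\max(k-1,1)$ gives $\rho_n\le Ck^{-r}$. For a small constant $c_0$, choose $\delta_1,\dots,\delta_k>0$ with
$$
\delta_j^2\le\frac{c_0}{N(1-j/k)},\qquad\sum_j\delta_j^2=c_0k^{-2r}.
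$$
At a level with $2^\lambda\asymp k$, pick a wavelet $\psi_j$ supported in $[1-j/k,\,1-(j-1)/k]$, and denote its sign by $\xi_j$. For $e\in\{-1,1\}^k$, take $\theta=0$ and
$$
\beta_e=2^{\lambda a}\sum_je_j\delta_j\psi_j,\qquad\text{so that}\qquad\eta_e=\sum_je_j\delta_j\xi_j .
$$
Then $\|\beta_e\|_{(m)}^2\le Cc_0$ and $|\eta_e|\le c_0^{1/2}$.

Under hypothesis $e$, give $W$ the $Q$-density $\exp\{H_0(\tau)\exp(\eta_e)\}/\varkappa$. By symmetry of the signs, the normalizing constant $\varkappa$ does not depend on $e$. For small $c_0$ the density lies in $[1/2,2]$. Hence (A3)–(A5) hold when $B\ge B_0$.

With respect to $Q(dw)\,dH_0(t)$, a death at time $t$ with covariates $w$ has density
$$
\varkappa^{-1}\exp\big\{\eta_e(w)+\Lambda(t)\exp(\eta_e(w))\big\}. \tag{5.6}
$$
The completers contribute the measure $Q/\varkappa$ under every hypothesis.

Let $e$ and $e'$ differ only in coordinate $j$. Reversing $\xi_j$ preserves $Q$ and turns $\eta_e$ into $\eta_{e'}$. It changes neither $Z$ nor the curve before $1-j/k$. The two distributions of the record therefore agree exactly on deaths up to time $1-j/k$, as well as on completers.

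On the remaining deaths, revealing the full curve can only increase the Hellinger distance. By (5.6), the squared Hellinger distance for one record is at most
$$
C\delta_j^2\Lambda(1-j/k)\le Cc_0/n. \tag{5.7}
$$
For small $c_0$, the two distributions of the sample are thus within $1/2$ in total variation.

We finish with Assouad's argument (see Tsybakov, 2009). Given $\tilde\beta$, let $\tilde e_j$ be the sign of $\int\tilde\beta\psi_j$, and put
$$
L=\sum_j\delta_j^2I\{\tilde e_j\ne e_j\}.
$$
If $e$ is uniform, each error has probability at least $1/4$. So $\mathbb EL\ge c_0k^{-2r}/4$. Since $L\le c_0k^{-2r}$, it follows that $\mathbb P(L\ge c_0k^{-2r}/8)\ge1/8$. By (5.1) and (A5),
$$
\|\tilde\beta-\beta_e\|_X^2\ge cL,\qquad\|\tilde\beta-\beta_e\|_2^2\ge ck^{2a}L .
$$
This proves both bounds for $\beta_0$.

If $\Lambda(t)=0$ for some $t<1$, use any $k\ge1/(1-t)$ and perturb only $\psi_1$. The left side of (5.7) is then zero, which proves nonidentification.

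*The scalar coefficients.* Now let $k$ be the least integer with $k^{2r}\ge N(1-1/k)$. Then $\sigma_n\le Ck^{-r}$. Modify $Q$ by changing the coefficient of $\psi_1$ in $X$ to $2^{-\lambda a}(\xi_1+Z_1)$. Conditions (A3) and (A5) still hold, because $(y+z)^2+z^2\asymp y^2+z^2$.

With $\delta_1^2=c_0k^{-2r}$ and $e=\pm1$, take
$$
\theta_e=(-e\delta_1,0,\dots,0)',\qquad\beta_e=e\delta_12^{\lambda a}\psi_1 .
$$
Then $\eta_e=e\delta_1\xi_1$. Define the distribution of $W$ as before. The argument leading to (5.7) applies with $j=1$. Every test between the two hypotheses therefore errs with probability at least $1/4$ under one of them. The two values of $\theta$ are $2\delta_1\ge c\sigma_n$ apart, which proves the last bound. ∎

### 5.5 Proof of Theorem 2.5

Every $u\in\mathcal U_k$ is affine in $W$, so $\mathbb Eu(W)$ is known. Also $q(0)\ge c$ and
$$
M_0u=\frac{\{1+q(0)\}\,\mathbb Eu(W)-Qu}{q(0)} .
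$$
Set all landmarks to $0$. Replace $\hat M_0u$ by this expression evaluated at $\tilde q(0)$ and $\hat Q$. By (6.3), its mean squared error given $\mathcal A$ is at most $O_p(1/n)\,Qu^2$. The moment bound of Lemma 5 therefore holds with $n$ in place of $\tilde N(t)$.

Lemma 4 applies because all the $q_i$ are equal. Take $k=\lfloor n^{1/(2r+1)}\rfloor$ and $\ell=\lfloor n^{1/(2r)}\rfloor$. Then (5.3) gives the rate $k^{-r}$ for $\beta_0$, and the proof of Theorem 2.3(i) gives the rate $\ell^{-r}$ for $\theta_0$. ∎

## 6. Appendix: Proofs of Lemmas

With $\gamma$ as in the definition of $\mu=\mu(\nu,q,\eta)$, put
$$
w=w(\nu,q,\eta)=F_q'(\eta+\gamma),\qquad D(\nu,q,\eta)g=w\Big\{g-\frac{\nu(wg)}{\nu w}\Big\}.
$$

**Lemma 1.** *Consider two triples $(\nu_i,q_i,\eta_i)$ with $0\le q_i\le\bar q$ and $|\eta_i|\le b$. The following statements hold with constants depending only on $b$ and $\bar q$.*

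*(i) The functions $\mu_i$ and $w_i$ lie between $c$ and $C$, and*
$$
\|\mu_1-\mu_2\|_\infty+\|w_1-w_2\|_\infty\le C\big\{|q_1-q_2|+\|\eta_1-\eta_2\|_\infty+|(\nu_2-\nu_1)\mu_1|\big\}.
$$

*(ii) The derivative of $\eta\mapsto\mu(\nu,q,\eta)$ in a bounded direction $g$ is $Dg$. It satisfies*
$$
\nu(g\,Dg)\ge c\operatorname{sd}_\nu^2(g),\qquad\|Dg\|_\nu\le C\operatorname{sd}_\nu(g).
$$
*If $\nu_1=\nu_2=\nu$, then*
$$
\|(D_1-D_2)g\|_\nu\le C\{|q_1-q_2|+\|\eta_1-\eta_2\|_\infty\}\operatorname{sd}_\nu(g).
$$

*Proof.* The function $F_q(y)$ is smooth in $(q,y)$, including at $q=0$, and $F_q'(y)\ge e^y$. The root of $F_q=1$ is bounded for $q\le\bar q$, and $\gamma$ is within $b$ of it. So all arguments stay in a fixed compact set, which gives the bounds on $\mu_i$ and $w_i$.

The map $y\mapsto\nu_2F_{q_2}(\eta_2+y)$ equals $1$ at $\gamma_2$ and has derivative at least $c$ on the relevant range. At $\gamma_1$ it differs from $1$ by at most the right side of the inequality in (i). This bounds $|\gamma_1-\gamma_2|$ and proves (i).

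Differentiating the constraint $\nu\mu=1$ gives the derivative in (ii). We have $\nu(g\,Dg)=\min_y\nu[w(g-y)^2]$, and $D$ annihilates constants. The remaining statements follow from (i) and the Cauchy–Schwarz inequality. ∎

Let $\mathcal V_k$ be the space of functions that are polynomials of degree less than $d_0$ on each of $I_1,\dots,I_{k-1}$ and vanish on $I_k$. Part (ii) of the next lemma is what allows the last bin to be left out.

**Lemma 2.** *(i) If $v\in\mathcal V_k$, then $\|v\|_2\le Ck^a\|v\|_{(-a)}$.*

*(ii) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $k$ and all $f\in\mathcal W_{2,m}$,*
$$
\inf_{v\in\mathcal V_k}\|f-v\|_{(-a)}\le\varepsilon\|f\|_{(-a)}+C_\varepsilon k^{-r}\|f\|_{(m)} .
$$

*Proof.* (i) Fix a smooth nonzero function $\chi\ge0$ with compact support in $(0,1)$. Put $\varphi(t)=v(t)\chi(kt-j+1)$ on $I_j$. Scaling and the equivalence of norms on polynomials give
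$$
\int v\varphi\ge c\|v\|_2^2,\qquad\|\varphi\|_{(i)}\le Ck^i\|v\|_2\quad(i=0,\ d_0).
$$
Interpolation gives $\|\varphi\|_{(a)}\le Ck^a\|v\|_2$, and (i) follows.

(ii) The case $k=1$ is immediate. For $k\ge2$, duality shows that the infimum equals the supremum of $\int f\varphi$ over $\varphi\perp\mathcal V_k$ with $\|\varphi\|_{(a)}\le1$.

We use the Bramble–Hilbert inequality (Dupont and Scott, 1980). On disjoint intervals of length at most $2/k$, a function $g$ can be approximated by polynomials of degree less than $d_0$ with total $L_2$-error at most $Ck^{-s}\|g\|_{(s)}$, for $0<s\le d_0$.

Since $\varphi$ is orthogonal to such polynomials on the first $k-1$ bins, its $L_2$-norm there is at most $Ck^{-a}$. Next, approximate $\varphi$ on $I_{k-1}\cup I_k$ by one polynomial, with error at most $Ck^{-a}$. This polynomial has $L_2$-norm at most $Ck^{-a}$ on $I_{k-1}$, and hence also on $I_k$. Thus $\|\varphi\|_2\le Ck^{-a}$.

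Subtracting from $f$ its polynomial approximation on the first $k-1$ bins, we get
$$
\int f\varphi\le Ck^{-r}\|f\|_{(m)}+Ck^{-a-1/2}\|f\|_\infty .
$$
For any $y>0$, splitting the levels in (5.1) at $2^\lambda=y$ gives
$$
\|f\|_\infty\le C\big\{y^{a+1/2}\|f\|_{(-a)}+y^{1/2-m}\|f\|_{(m)}\big\}.
$$
Take $y$ to be a sufficiently small multiple of $k$. ∎

An element of $\mathcal U_k$ is a constant plus $\vartheta'Z+\int Xv$, with $v\in\mathcal V_k$. So Lemma 2(i), (A3) and (A5) imply
$$
\|u\|_\infty\le Ck^a\|u\|_Q,\qquad u\in\mathcal U_k. \tag{6.1}
$$

In Lemmas 3 and 4, $k\le(n+1)^{1/(2r)}$ is any integer determined by the pairs $(T_i,\Delta_i)$ of the first half. Then $\epsilon_k=(k^{2a+1}/n)^{1/2}\to0$ uniformly.

**Lemma 3.** *For $h=(\alpha,u)$ with $u\in\mathcal U_k$, put $g_h=\eta_\alpha-Q\eta_\alpha+u$ and $\|h\|^2=\|\alpha\|_k^2+Qu^2$. If $w$ is determined by the first half and $|w|\le C$, then*
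$$
\sup_{\|h\|,\|h'\|\le1}\big|(\hat Q-Q)(w\,g_hg_{h'})\big|=O_p(\epsilon_k).
$$
*With probability tending to one, for $\nu\in\{Q,\hat Q\}$, all $v\in\mathbb R^d$ and all $f\in L_2(\nu)$,*
$$
\tfrac12|v|\le\|v'\zeta\|_\nu\le2|v|,\qquad|\nu(\zeta f)|\le2\|f\|_\nu. \tag{6.2}
$$

*Proof.* We use the usual second moment argument for regularized covariance operators (cf. Caponnetto and De Vito, 2007). Write $g_h(W)=\langle h,\Phi(W)\rangle$. By (5.2) and (6.1), $\|\Phi\|\le Ck^a$. By (5.1) and (A5),
$$
Q\|\Phi\|^2\le C\Big\{p+\sum_\lambda\frac{2^\lambda}{1+(2^\lambda/k)^{2r}}\Big\}+\dim\mathcal U_k\le Ck .
$$
Given $\mathcal A$ and their number $n_c$, the second-half completers are independent draws from $Q$. The supremum is at most the Hilbert–Schmidt norm of $(\hat Q-Q)(w\,\Phi\otimes\Phi)$. The conditional mean square of this norm is at most
$$
CQ\|\Phi\|^4/n_c\le Ck^{2a+1}/n_c .
$$
Since $n_c\ge cn$ with probability tending to one, the first claim follows.

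Given all first-half pairs $(T_i,\Delta_i)$, the first-half completers are also independent draws from $Q$. The same bound, with $w=1$, therefore holds for their empirical distribution. Since $\zeta$ is orthonormal under that distribution, the first part of (6.2) follows. The second part is the dual of its upper bound. ∎

**Lemma 4 (stability).** *There is $q_*\in(0,1)$, depending only on $B$, for which the following holds with probability tending to one. Let $\nu\in\{Q,\hat Q\}$ and $\alpha_1,\alpha_2\in\Theta$. Let $q_1,\dots,q_d\in[0,\bar q]$ satisfy $\max q_i-\min q_i\le q_*$. Define*
$$
\bar D_q=\int_0^1D\big(\nu,q,\eta_{\alpha_1+y(\alpha_2-\alpha_1)}\big)\,dy,\qquad(\bar J\alpha)_i=\nu\big(\zeta_i\,\bar D_{q_i}\eta_\alpha\big).
$$
*Then, simultaneously for all these choices and all $\alpha\in\mathbb R^p\times\mathcal W_{2,m}$,*
$$
c\|\alpha\|_k\le|\bar J\alpha|+k^{-r}\|\beta\|_{(m)}\le C\|\alpha\|_k .
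$$

*Proof.* Work on the event (6.2), and put $g=\eta_\alpha-\nu\eta_\alpha$. Let $q_{(0)}<q_{(1)}<\cdots$ be the distinct values of the $q_i$, and put $J_1\alpha=\nu(\zeta\,\bar D_{q_{(0)}}g)$. Telescoping gives
$$
(\bar J\alpha-J_1\alpha)_i=\sum_{j\ge1}I\{q_i\ge q_{(j)}\}\ \nu\big[\zeta_i(\bar D_{q_{(j)}}-\bar D_{q_{(j-1)}})g\big].
$$
By (6.2) and Lemma 1(ii), the $j$th vector in this sum has norm at most $C(q_{(j)}-q_{(j-1)})\|g\|_\nu$. Therefore
$$
|\bar J\alpha-J_1\alpha|\le Cq_*\|g\|_\nu ,
$$
whatever the number of landmarks. Also $|J_1\alpha|\le C\|g\|_\nu$, and $\|g\|_\nu\le C\|\alpha\|_k$ by Lemma 3. This proves the upper bound.

For the lower bound, let $u=v'\zeta$ be the projection of $g$ onto $\mathcal U_k$ in $L_2(\nu)$. Then $|v|\le2\|g\|_\nu$, and
$$
\begin{aligned}
c\|g\|_\nu^2\le\nu(g\,\bar D_{q_{(0)}}g)&=v'J_1\alpha+\nu[(g-u)\bar D_{q_{(0)}}g]\\
&\le\|g\|_\nu\big\{2|\bar J\alpha|+Cq_*\|g\|_\nu+C\operatorname{dist}_\nu(\eta_\alpha,\mathcal U_k)\big\}.
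\end{aligned}
$$
The constants in this display depend only on $B$. Choose $q_*$ so that $Cq_*\le c/2$. Then
$$
\operatorname{sd}_\nu(\eta_\alpha)\le C|\bar J\alpha|+C\operatorname{dist}_\nu(\eta_\alpha,\mathcal U_k).
$$

By Lemma 3, uniformly in $\alpha$,
$$
\operatorname{sd}_Q(\eta_\alpha)\le\operatorname{sd}_\nu(\eta_\alpha)+o_p(1)\|\alpha\|_k,\qquad
\operatorname{dist}_\nu(\eta_\alpha,\mathcal U_k)\le\operatorname{dist}_Q(\eta_\alpha,\mathcal U_k)+o_p(1)\|\alpha\|_k .
$$
For the second inequality, apply that lemma to the residual of the $L_2(Q)$-projection. By (A5), $\operatorname{dist}_Q(\eta_\alpha,\mathcal U_k)\le C\inf_{f\in\mathcal V_k}\|\beta-f\|_{(-a)}$. Combining these bounds with (A5) and Lemma 2(ii) gives
$$
\|\alpha\|_k\le C|\bar J\alpha|+\{C\varepsilon+o_p(1)\}\|\alpha\|_k+C(1+C_\varepsilon)k^{-r}\|\beta\|_{(m)} .
$$
For small fixed $\varepsilon$, the middle term is absorbed by the left side. ∎

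We next record the accuracy of the first-half estimates. Bitouzé, Laurent and Massart (1999) proved that, for an absolute constant $C$,
$$
\mathbb P\big\{\sqrt{n_1}\,\|G(\tilde S-S)\|_\infty>y\big\}\le2.5\,e^{-2y^2+Cy},
$$
where $n_1$ is the sample size. The same bound holds with the roles of $S$ and $G$ exchanged. Both functions are bounded below on $[0,\tau]$, so
$$
\varepsilon_0:=\sup_{t\le\tau}|\tilde\omega(t)-1/G(t)|+\sup_{t\le\tau}|\tilde q(t)-q(t)|=O_p(n^{-1/2}). \tag{6.3}
$$

For a uniform empirical distribution function $U_n$, Daniels (1945) showed that $\mathbb P\{\sup_tU_n(t)/t\ge y\}=1/y$ for $y\ge1$. A binomial variable $Y$ satisfies $\mathbb E(1+Y)^{-1}\le\min(1,1/\mathbb EY)$. Since $\mathbb P(\Delta=1,T>t)\asymp\Lambda(t)$, these facts give
$$
\sup_t\tilde N(t)/N(t)=O_p(1),\qquad\mathbb E\{1/\tilde N(t)\}\le C/N(t). \tag{6.4}
$$

Define
$$
R_s(u)=\hat M_su-\hat Q\big[u\,\mu(\hat Q,\tilde q(s),\eta_0)\big],\qquad
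\tilde M_su=\frac{\mathbb E[\tilde\omega(T)u(W)\mid\Delta=1,T>s,\mathcal A]}{\mathbb E[\tilde\omega(T)\mid\Delta=1,T>s,\mathcal A]} ,
$$
where the expectations are over a new subject.

**Lemma 5.** *There is an $\mathcal A$-measurable $\Xi=O_p(1)$ with the following property. If $t\in[0,1]$ and $u\in L_2(Q)$ are determined by the first half, and $s=t\vee t_0$, then*
$$
\mathbb E[R_s(u)^2\mid\mathcal A]\le\Xi\,Qu^2/\tilde N(t).
$$
*If $\Lambda(s)>0$, then also $R_s(u)=(\hat M_s-\tilde M_s)u+O_p(n^{-1/2}\|u\|_Q)$.*

*Proof.* Suppose first that $\Lambda(s)>0$. Write $\mu_0=\mu(Q,q(s),\eta_0)$ and $\hat\mu=\mu(\hat Q,\tilde q(s),\eta_0)$. By (3.1),
$$
R_s(u)=(\hat M_s-\tilde M_s)u+(\tilde M_s-M_s)u-(\hat Q-Q)(u\mu_0)-\hat Q[u(\hat\mu-\mu_0)].
$$
We bound the four terms conditionally on $\mathcal A$.

1. Given their number $n_s$, the deaths after $s$ are independent and identically distributed. Their weights lie in $[1,B]$, and their covariates have a bounded $Q$-density. The first term therefore has mean square at most $CQu^2/(1+n_s)$. Averaging over $n_s$ gives $CQu^2/N(s)$.

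2. Replacing $\tilde\omega$ by $1/G$ turns $\tilde M_s$ into $M_s$. So the second term is at most $C\varepsilon_0\|u\|_Q$ in absolute value.

3. The third term has mean square at most $CQu^2/n$.

4. By Lemma 1(i), $\|\hat\mu-\mu_0\|_\infty\le C\min\{1,\ \varepsilon_0+|(\hat Q-Q)\mu_0|\}$. Writing $\hat Q|u|=Q|u|+(\hat Q-Q)|u|$ shows that the fourth term has mean square at most $C(\varepsilon_0^2+1/n)Qu^2$.

The last three bounds prove the expansion. Since $N(s)\le Cn$, the four together give
$$
\mathbb E[R_s(u)^2\mid\mathcal A]\le C(1+n\varepsilon_0^2)\,Qu^2/N(s).
$$
This also holds when $\Lambda(s)=0$, because then $\hat M_s=0$ and $N(s)=1$.

If $t_0>0$, then $\tilde q>q_*$ on $[0,t_0)$. By continuity, $q(t_0)\ge q_*-\varepsilon_0$. On the event $\varepsilon_0\le q_*/2$, whose probability tends to one, this gives $N(t_0)\ge cn$. On that event $N(t\vee t_0)\ge cN(t)$ for all $t$, whether or not $t_0>0$. The first bound in (6.4) completes the proof. ∎

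**Lemma 6.** *The integers in (3.5) satisfy*
$$
k^{2r+1}\le n+1,\qquad\ell^{2r}\le n+1,\qquad\lfloor\ell^{2r/(2r+1)}\rfloor\le k\le\ell .
$$
*Moreover, $k^{-r}=O_p(\rho_n)$ and $\ell^{-r}=O_p(\sigma_n)$.*

*Proof.* The first two bounds follow from $\tilde N\le n+1$. Since $\tilde N$ is nonincreasing,
$$
1/\tilde N(1-1/i)\le\tilde V(i)\le i/\tilde N(1-1/i).
$$
The left inequality gives $k\le\ell$. If $i^{2r+1}\le\ell^{2r}$, the right inequality gives $i^{2r}\tilde V(i)\le\ell^{2r}/\tilde N(1-1/\ell)\le1$, so $i\le k$.

The function $\tilde V$ is nondecreasing. Let the deterministic integer $k_*$ attain the infimum defining $\rho_n^2$ within a factor $2$. If $k\ge k_*$, then $k^{-2r}\le2\rho_n^2$. Otherwise, maximality of $k$ and (6.4) give
$$
(k+1)^{-2r}<\tilde V(k+1)\le\tilde V(k_*)=O_p(\rho_n^2).
$$
The same argument, with $1/\tilde N(1-1/i)$ in place of $\tilde V(i)$, gives the bound for $\ell$. ∎
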